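\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{\Large\bf A Sharp Lower Bound on the Penalty for Strongly Consistent Model Selection in GLMs with Inverse Probability Weighted Subsamples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study almost sure estimation and variable selection in a generalized linear model fitted to an inverse probability weighted subsample, drawn with replacement from a growing data set. The data are stationary and ergodic, the covariates are bounded and the log-likelihood is concave. New draws replace the oldest ones, $T_n$ counts how often the subsample has been turned over by time $n$, and its size $r_n$ grows faster than $\log T_n$. If some covariate is inactive, we show that a penalty per parameter below $(\Lambda-\varepsilon)\log T_n$ errs infinitely often, for an explicit $\Lambda>0$. This holds for all sampling probabilities under which all but a vanishing fraction of the weights are $o(r_n)$, even if they use the responses and the true parameter. The constant is sharp when the full-data error is negligible, and a parallel sharp bound holds for the estimator. When the subsample is redrawn independently at every $n$, the threshold is $\Lambda\log n$, and there is a Gaussian linear model in which no such probabilities make BIC strongly consistent. We also give an example in which untruncated A-optimal probabilities, computed from a pilot sample, admit no strongly consistent deterministic penalty.
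\end{abstract}

\section{INTRODUCTION}

Generalized linear models (GLMs) go back to \cite{NW}. They include linear, logistic and Poisson regression, which have natural links, and probit and negative binomial regression, which do not. When a data set is very large, a GLM is often fitted to a random subsample, with each drawn point weighted by the inverse of its sampling probability. \cite{WZM} found the probabilities that minimize the asymptotic mean squared error in logistic regression, and \cite{Ai} did so for GLMs. \cite{Imberg} treat other functions of the asymptotic covariance matrix, including its largest eigenvalue.

For full data, strong consistency of model selection rests on the law of the iterated logarithm (LIL). \cite{HQ} identified the critical penalty of order $\log\log n$ for autoregressions. See \cite{Suzuki} for linear regression, \cite{QW} for binomial regression and \cite{GvH} for mixtures. \cite{YSZ} study weighted likelihoods in GLMs with independent or weakly dependent responses, and obtain strong consistency for penalties of order between $\log\log n$ and $n$. In their discussion they assert, without proof, that their method also gives strong consistency of BIC for the subsample estimators of \cite{Ai}.

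This paper determines how far that extension can go. The answer depends on something the assertion leaves unspecified, namely how quickly the subsample is renewed. We measure this by the turnover $T_n$. It is at most $1+\log r_n$ for a subsample of size $r_n$ that is only ever enlarged, and it equals $n$ for one that is redrawn at every step. Let $D_n$ be the largest gain in weighted log-likelihood per redundant variable. Under the conditions of Section 3.2, our main result is
\begin{equation}\label{main}
\limsup_{n\to\infty}\frac{D_n}{\log T_n}\ \ge\ \max_{M}\Big(E\sqrt{g^\top Mg}\Big)^2\qquad a.s.,
\end{equation}
where $g$ is the score of one observation and $M$ ranges over an explicit set of matrices. The right side does not involve the sampling probabilities, and it cannot be increased. It follows that the assertion is true for nested subsamples with stable probabilities. For redrawn subsamples it is false under uniform sampling, and in some models it is false for every admissible choice of probabilities.

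That a single logarithm replaces the iterated one in arrays of independent variables is well known. See \cite{HW}, and \cite{ALRV} for bootstrap means. The intermediate rates for moving sums are also classical \citep{Lai,CR}, as is the effect of sampling weights on likelihood ratios \citep{RS,LS}. For one fixed design with bounded weights, our Theorem~\ref{t2} combines these ideas.

The main new point is that \eqref{main} holds for essentially all designs. The probabilities may change arbitrarily with $n$, the weights may be nearly as large as $r_n$, and the estimator need not be asymptotically normal or linear. Comparing asymptotic variances says nothing about such designs. We are not aware of an earlier almost sure lower bound of this kind.

Section 2 describes the model and the subsamples. Section 3 gives the conditions and the main results. Section 4 contains examples, including one in which every penalty fails. The proofs of the theorems are in the APPENDIX.

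\section{GENERALIZED LINEAR MODELS}

The observations are $z_i=(x_i,y_i)$, with $x_i\in\R^p$ and $p$ fixed. Given $x_i$, the response has density $\exp\{y\theta-b(\theta)\}$ with respect to a fixed measure, where $\theta=u(x_i^\top\beta_0)$ lies in the natural parameter space $\Theta$. Put
\[
\ell(\beta;z)=y\,u(x^\top\beta)-b(u(x^\top\beta)),\qquad
g(z)=\nabla\ell(\beta_0;z)=\dot u(x^\top\beta_0)\,[y-E(y|x)]\,x .
\]
Then $Eg=0$, and the Fisher information is $J=Egg^\top=-E\nabla^2\ell(\beta_0;z)$.

\subsection{Subsampling Schemes}

Fix non-random integers $r_n\ge1$ and $d_n$, with $r_0=0$ and
\[
0\le r_n-r_{n-1}\le d_n\le r_n .
\]
At time $n$ we make $d_n$ new draws with replacement from $z_1,\dots,z_n$, using positive probabilities $\pi_{n1},\dots,\pi_{nn}$. A draw of $z_i$ is stored with the weight $w_{ni}=1/(n\pi_{ni})$. The \emph{subsample} $S_n$ consists of the latest $r_n$ draws $(z_k^*,w_k)$. Its \emph{turnover} is
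\[
T_n=\sum_{m\le n}d_m/r_m .
\]

The probabilities are measurable with respect to a $\sigma$-field $\mathcal G$ that contains all the data, and the draws are independent given $\mathcal G$. Thus the probabilities may use the responses, separate pilot samples, and even $\beta_0$. There are two extreme cases.

\medskip\noindent\textbf{1. Fresh subsamples.} Here $d_n=r_n$ and $T_n=n$. This is the general subsampling algorithm of \cite{Ai}, run independently at each $n$.

\medskip\noindent\textbf{2. Nested subsamples.} Here $d_n=r_n-r_{n-1}$, so nothing is discarded. We have $T_n\le1+\log r_n$. If $r_n\to\infty$ and $r_{n+1}/r_n$ is bounded, then $\log T_n\sim\log\log r_n$.

\subsection{Weighted Likelihood}

The subsample log-likelihood is
\[
l_n^*(\beta)=\sum_{k\in S_n}w_k\,\ell(\beta;z_k^*).
\]
Under uniform sampling it is the ordinary log-likelihood of the subsample. Let $\tilde\beta_n$ be a maximizer over $\R^p$, with any convention when none exists.

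\section{MODEL SELECTION CONSISTENCY}

\subsection{Preliminaries and Notations}

A model is a set $\alpha\subset\{1,\dots,p\}$ of size $p_\alpha$, and $\R^\alpha$ is the space of vectors supported on $\alpha$. Let $\alpha_0$ be the support of $\beta_0$. A model is \emph{correct} if it contains $\alpha_0$, and \emph{wrong} otherwise. For a non-random penalty $c_n\geq0$ per parameter, let $\hat\alpha_n$ minimize
\[
-\sup_{\R^\alpha}l_n^*+p_\alpha c_n .
\]
The criterion is \emph{strongly consistent} if almost surely $\hat\alpha_n=\alpha_0$ for all large $n$. BIC may be read as $c_n=\frac12\log r_n$ or as $c_n=\frac12\log n$.

In statements about selection in this section we assume that $\alpha_0$ is not the full model. Define
\[
D_n=\max_{\alpha\supsetneq\alpha_0}\frac{\sup_{\R^\alpha}l_n^*-\sup_{\R^{\alpha_0}}l_n^*}{p_\alpha-p_{\alpha_0}} .
\]
Estimation and selection are governed by two compact sets of directions,
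\[
\cU=\{J^{-1}e:\|e\|=1\},\qquad \cV=\bigcup_{\alpha\supsetneq\alpha_0}\cV_\alpha,
\]
where
\[
\cV_\alpha=\Big\{v\in\R^\alpha:\ v^\top Je=0\text{ for all }e\in\R^{\alpha_0},\quad v^\top Jv=\frac1{p_\alpha-p_{\alpha_0}}\Big\}.
\]
Let $\cW$ stand for $\cU$ or $\cV$, and let $\mathcal M(\cW)$ be the convex hull of $\{vv^\top:v\in\cW\}$. For a function $q(z)\ge0$ with $Eq=1$, and with $0/0=0$, put
\[
\Lambda(\cW)=\max_{M\in\mathcal M(\cW)}\Big(E\sqrt{g^\top Mg}\Big)^2,\qquad
\Lambda(\cW;q)=\max_{v\in\cW}E\,\frac{(v^\top g)^2}{q}.
\]
Both are positive when $J$ is positive definite.

\subsection{Regularity Conditions}

\begin{itemize}
\item (H.1): The sequence $\{z_i\}$ is strictly stationary and ergodic, $x_1$ is bounded, and $J$ is positive definite.
\item (H.2): The function $u$ is $C^3$ and maps $\R$ into the interior of $\Theta$. For every possible $z$, $\ell(\cdot\,;z)$ is concave.
\item (H.3): $r_n\to\infty$ and $\log T_n=o(r_n)$.
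\item (H.4): For every $\varepsilon>0$, $\ n^{-1}\#\{i\le n:w_{ni}>\varepsilon r_n\}\to0$ a.s.
\end{itemize}

Condition (H.1) allows dependent data and needs no mixing rate. Condition (H.2) holds for all the models named in the introduction, with known dispersion. Note that $r_n\to\infty$ forces $T_n\to\infty$.

\begin{remark}
For fresh subsamples, (H.4) says exactly that the average drawn weight tends to its mean $1$ in probability given $\mathcal G$. Sufficiency follows from Lemma~\ref{lln} below. For necessity, suppose that the proportion in (H.4) stays above $\delta$ along a subsequence. With probability at least $e^{-1/\varepsilon}-o(1)$, no weight above $\varepsilon r_n$ is drawn. Given this event, the average weight has mean at most $1-\delta+o(1)$. So (H.4) excludes only designs whose weighted averages cannot even estimate a constant.
\end{remark}

\subsection{General Sampling Probabilities}

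\begin{theorem}[Lower bound]\label{t1}
Under (H.1) to (H.4), almost surely,
\begin{equation}\label{two}
\limsup_{n\to\infty}\frac{r_n\|\tilde\beta_n-\beta_0\|^2}{2\log T_n}\ge\Lambda(\cU),\qquad
\limsup_{n\to\infty}\frac{D_n}{\log T_n}\ge\Lambda(\cV).
\end{equation}
\end{theorem}

In particular, for fresh subsamples with $r_n\le n$, no probabilities satisfying (H.4) give the LIL rate $\sqrt{r_n^{-1}\log\log r_n}$.

\subsection{Stable Sampling Probabilities}

Two more conditions give matching upper bounds.
\begin{itemize}
\item (H.5): There is a function $q$ with $Eq=1$ and $0<c\le q(z)\le C(1+|y|)$ such that $\max_{i\le n}|n\pi_{ni}/q(z_i)-1|\to0$ a.s.
\item (H.6): $n^{-1}\sum_{i\le n}g(z_i)=O(r_n^{-1/2})$ a.s.
\end{itemize}

Condition (H.5) implies (H.4). For any such $q$, it holds with $\pi_{ni}\propto q(z_i)$. It also holds for the A-optimal probabilities with the residual truncated from below, as in \cite{Ai}, for which
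\begin{equation}\label{trunc}
q\propto\max\{|y-E(y|x)|,\delta\}\,\|J^{-1}\dot u(x^\top\beta_0)x\| .
\end{equation}
Here $\beta_0$ and $J$ may be replaced by strongly consistent estimates, and we require that $\dot u$ has no zero and that $\|x\|$ is bounded below.

Condition (H.6) says that the full-data error is negligible. For independent data it follows from the classical LIL when $r_n=O(n/\log\log n)$.

\begin{theorem}[Sharpness]\label{t2}
Under (H.1) to (H.3), (H.5) and (H.6), the two upper limits in \eqref{two} almost surely equal $\Lambda(\cU;q)$ and $\Lambda(\cV;q)$. Without (H.6) they are at least these values. Moreover,
\[
\inf_q\Lambda(\cW;q)=\Lambda(\cW)\qquad\text{for }\cW=\cU,\cV,
\]
where $q$ ranges over the functions allowed in (H.5).
\end{theorem}

These two theorems determine the minimal penalty.

\begin{theorem}\label{t3}
Assume (H.1) to (H.3).
\begin{itemize}
\item[(i)] Under (H.4), if $\limsup c_n/\log T_n<\Lambda(\cV)$, then almost surely $\hat\alpha_n\ne\alpha_0$ infinitely often. Under (H.5), the same holds with $\Lambda(\cV;q)$ in place of $\Lambda(\cV)$.
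\item[(ii)] Under (H.5) and (H.6), if $\liminf c_n/\log T_n>\Lambda(\cV;q)$ and $c_n=o(r_n)$, then the criterion is strongly consistent.
\end{itemize}
\end{theorem}

Since $\Lambda(\cV;1)=\max_{v\in\cV}v^\top Jv=1$, the following is immediate.

\begin{corollary}\label{cor}
Assume (H.1) to (H.3).
\begin{itemize}
\item[(i)] For nested subsamples satisfying (H.5) and (H.6), every penalty with $c_n/\log\log r_n\to\infty$ and $c_n=o(r_n)$ is strongly consistent. This includes $c_n=\frac12\log r_n$.
\item[(ii)] For fresh uniform subsamples with $r_n\le n$, neither version of BIC is strongly consistent.
\item[(iii)] For fresh subsamples satisfying (H.4), no penalty $c_n=o(\log n)$ is strongly consistent. Nor is $c_n=\frac12\log r_n$ if $r_n=O(n^a)$ with $a<2\Lambda(\cV)$.
\end{itemize}
\end{corollary}

The almost sure error of $\tilde\beta_n$ depends on the largest eigenvalue of its asymptotic covariance matrix, whereas the A-optimal choice $q_A\propto\|J^{-1}g\|$ minimizes the trace. The constant $\Lambda(\cU;q)$ of \eqref{trunc} tends to $\Lambda(\cU;q_A)$ as $\delta\to0$, by dominated convergence. The next result gives the exact worst-case loss.

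\begin{theorem}\label{t4}
Under (H.1) and (H.2),
\[
\Lambda(\cU;q_A)\le\frac{1+\sqrt p}{2}\,\Lambda(\cU).
\]
For every $p$, equality holds in some Gaussian linear model.
\end{theorem}

\section{EXAMPLES}

In this section the data are independent, the subsamples are fresh, $r_n\le n$, and (H.3) holds. Gaussian models have unit variance.

\medskip\noindent\textbf{1. Models in which BIC cannot be repaired}

Write $g=\rho x$, where $\rho=\dot u(x^\top\beta_0)[y-E(y|x)]$. Suppose that the $j$th covariate is inactive, and is a fair random sign independent of the active covariates. Let $e_j$ be the $j$th unit vector. Then $e_j/\sqrt{E\rho^2}\in\cV$, so
\begin{equation}\label{sign}
\Lambda(\cV)\ge(E|\rho|)^2/E\rho^2 .
\end{equation}
In a Gaussian linear model the right side is $2/\pi>1/2$. Hence \emph{both versions of BIC fail for all sampling probabilities that satisfy (H.4)}. In logistic regression the right side is $4E\operatorname{Var}(y|x)$, and the same conclusion holds whenever the success probabilities lie in $[0.15,0.85]$.

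Some such restriction is needed. Consider logistic regression with an intercept and $p-1\ge1$ independent inactive signs, and success probability $\vartheta$. Then $J=\vartheta(1-\vartheta)I_p$ and $q_A\propto|y-\vartheta|$, which gives
\[
\Lambda(\cV;q_A)=4\vartheta(1-\vartheta)=\Lambda(\cV).
\]
Under (H.6), the penalty $\frac12\log n$ is therefore strongly consistent with A-optimal probabilities if $\vartheta(1-\vartheta)<1/8$. It fails for all probabilities satisfying (H.4) if $\vartheta(1-\vartheta)>1/8$.

\medskip\noindent\textbf{2. Condition (H.4) cannot be dropped}

Let $p=1$, $x_i=1$ and $y_i\sim N(0,1)$, so that $\Lambda(\cU)=\Lambda(\cV)=2/\pi$. Take $\pi_{ni}\propto1\{|y_i|\le\delta\}+n^{-3}$. Almost surely, for large $n$ only points with $|y_i|\le\delta$ are drawn, and their common weight is at most $1$. By Hoeffding's inequality and the LIL for the full data, both upper limits in \eqref{two} are at most $\delta^2$.

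\medskip\noindent\textbf{3. Optimal probabilities without truncation}

Let $p=1$, $x_i=1$ and $y_i\sim N(\beta_0,1)$. Fix $0<a_0\le a<1$ and put $r_n=\lceil n^a\rceil$. Let the pilot estimate $\check\beta_n$ be the mean of $\lceil n^{a_0}\rceil$ uniform draws, made independently at each $n$. The estimated A-optimal probabilities are
\[
\pi_{ni}\propto|y_i-\check\beta_n|.
\]
Almost surely a residual vanishes for only finitely many $n$, and then we sample uniformly. Without truncation the critical penalty becomes a power of $n$, and it can exceed $r_n$.

\begin{theorem}\label{t5}
In this example, if $\beta_0=0$, then
\[
\limsup_{n\to\infty}\frac{\log D_n}{\log n}=\frac{1+a}{2}-a_0\qquad a.s.
\]
A non-random penalty that is strongly consistent for every $\beta_0$ exists if $a+2a_0>1$. None exists if $a+2a_0<1$.
\end{theorem}

\section{DISCUSSION}

For weighted subsamples, the lower end $\log\log n$ of the penalty range of \cite{YSZ} becomes $\Lambda(\cV)\log T_n$. The sampling probabilities can lower the constant to $\Lambda(\cV)$, but under (H.4) they cannot change the order.

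Independence of the fresh subsamples is needed for almost sure failure. However, by the Borel--Cantelli lemma, that failure implies $\sum_nP(\hat\alpha_n\ne\alpha_0)=\infty$. So the expected number of errors is infinite under every joint law with the same marginals.

We have treated fixed $p$, sampling with replacement and inverse probability weights. Balanced designs and conditional likelihood estimators are not covered, and neither is a penalty exactly at the threshold. The probabilities that approach $\Lambda(\cV)$ in our proof depend on the true distribution. They show that the lower bound is sharp, and are not proposed as an algorithm.

\section{APPENDIX}
\appendix

Large weights prevent a useful linear expansion of the estimator. We instead expand the \emph{difference} between the estimators from two coupled subsamples, whose laws are tilted in opposite directions. Change of measure is a classical route to lower bounds \citep{Bahadur}. Here it is combined with the fact that the weights cancel the sampling probabilities, so that the shift caused by a tilt does not depend on the design.

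Except in the last section, we work conditionally on $\mathcal G$. The symbol $Ef$ still denotes the population mean of $f(z_1)$. The ergodic theorem is applied to countably many non-random functions, and the exceptional null set is discarded.

By (H.1) and (H.2), some function $G(z)=C(1+|y|)$ bounds the first three derivatives of $\ell(\cdot\,;z)$ on $\|\beta-\beta_0\|\le1$. Since $u(x^\top\beta_0)$ stays in a compact subset of the interior of $\Theta$, we have $Ee^{cG}<\infty$ for some $c>0$.

We write $\mu f=\int f\,d\mu$ and $\mu_n=r_n^{-1}\sum_{k\in S_n}w_k\delta_{z_k^*}$. Let $Q_k$ be the law of the $k$th draw $(z_k^*,w_k)$. If this draw is made at time $m$, then
\begin{equation}\label{unb}
Q_k[wf]=\frac1m\sum_{i\le m}f(z_i),\qquad Q_k[w1\{w>t\}]=\frac1m\#\{i\le m:w_{mi}>t\}.
\end{equation}

\section{Lemmas}

Call a finite positive measure $\mu$ on the data \emph{$\eta$-regular} if
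\[
\mu G\le EG+1,\qquad\|\mu g\|\le\eta,\qquad\|\mu\nabla^2\ell(\beta_0)+J\|\le\eta .
\]
Attach the full model to each $v\in\cU$, and the model $\alpha$ to each $v\in\cV_\alpha$. A vector lying in several $\cV_\alpha$ is counted once for each. Let $\beta_\mu(\alpha)$ maximize $\mu\ell$ over $\R^\alpha$. With $\alpha$ the model attached to $v$, put
\[
\Delta_v(\mu)=v^\top J(\beta_\mu(\alpha)-\beta_0),\qquad R_\cW(\mu)=\max_{v\in\cW}\Delta_v(\mu)^2 .
\]

\begin{lemma}\label{det}
Let $\eta$ be small and let $\mu,\mu'$ be $\eta$-regular. Then $\beta_\mu(\alpha)$ exists and is unique for every correct $\alpha$. Uniformly in $v\in\cU\cup\cV$, the following hold.
\begin{itemize}
\item[(a)] $\Delta_v(\mu)=\mu(v^\top g)+O(\eta\|\mu g\|)$.
\item[(b)] $\Delta_v(\mu')-\Delta_v(\mu)=(\mu'-\mu)(v^\top g)+O(\eta\,|\mu'-\mu|G)$.
\item[(c)] If $\mu=\mu_n$, then $\|\tilde\beta_n-\beta_0\|^2=R_\cU(\mu)$ and $D_n=(\frac12+O(\eta))\,r_nR_\cV(\mu)$.
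\item[(d)] For every wrong $\alpha$, $\sup_{\R^\alpha}\mu\ell\le\mu\ell(\beta_0)-c$, with a fixed $c>0$.
\end{itemize}
\end{lemma}

\begin{proof}
Near $\beta_0$ we have $\mu\nabla^2\ell(\beta)=-J+O(\eta+\|\beta-\beta_0\|)$. So on a fixed small ball around $\beta_0$, chosen to miss every wrong model, $\mu\ell$ is strongly concave and
\[
\mu\ell(\beta)-\mu\ell(\beta_0)\le\|\mu g\|\,\|\beta-\beta_0\|-c'\|\beta-\beta_0\|^2 .
\]
On the boundary this is below a negative constant, and by concavity the same holds outside the ball. This gives (d), existence, uniqueness and $\beta_\mu(\alpha)-\beta_0=O(\|\mu g\|)$. Expanding the score equation around $\beta_0$ gives (a).

Write $\beta=\beta_\mu(\alpha)$ and $\beta'=\beta_{\mu'}(\alpha)$. For $e\in\R^\alpha$, the two score equations give
\[
e^\top(J+O(\eta))(\beta'-\beta)=e^\top(\mu'-\mu)\nabla\ell(\beta),\qquad \nabla\ell(\beta)=g+O(\eta G).
\]
Taking $e=\beta'-\beta$ shows that $\beta'-\beta=O(|\mu'-\mu|G)$. Taking $e=v$ then gives (b).

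The first part of (c) is the definition of $\cU$. For the second, let $\beta''\in\R^{\alpha_0}$ be within $O(\eta)$ of $\beta_0$. Then
\[
\mu\ell(\beta)-\mu\ell(\beta'')=(\tfrac12+O(\eta))(\beta-\beta'')^\top J(\beta-\beta'').
\]
The minimizers over $\R^{\alpha_0}$ of the left side and of the quadratic form both lie in this range. The minimum of the quadratic form is $(p_\alpha-p_{\alpha_0})\max_{v\in\cV_\alpha}\Delta_v(\mu)^2$.
\end{proof}

\begin{lemma}\label{lln}
Consider an array of row-wise independent variables with $\sum_kE|X_k|=O(1)$ and $\sum_kE|X_k|1\{|X_k|>\varepsilon\}\to0$ for every $\varepsilon>0$. Then $\sum_k(X_k-EX_k)\to0$ in probability.
\end{lemma}

\begin{proof}
The sum truncated at $\varepsilon$ has variance $O(\varepsilon)$, and the remainder tends to zero in $L^1$.
\end{proof}

Let $n_j$ be the first $n$ with $T_n\ge j\log^2j$. Write $r=r_{n_j}$ and $L=\log T_{n_j}$. The increments of $T_n$ are at most $1$, so $L\sim\log j$ and $T_{n_j}-T_{n_{j-1}}\ge\log^2j-1$. Let $\mathcal F_j$ be generated by the draws up to time $n_j$. Call a draw in $S_{n_j}$ \emph{old} if it was made by time $n_{j-1}$, and \emph{new} otherwise.

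The oldest draws are discarded first, so each step $m>n_{j-1}$ multiplies the fraction of old draws by at most $1-d_m/r_m$. Their fraction in $S_{n_j}$ is thus at most $\exp(1-\log^2j)$, which is summable. Let $\nu_j$ be their contribution to $\mu_{n_j}$. The means $Q_k[wG]$ are bounded by \eqref{unb}, so
\begin{equation}\label{old}
\nu_jG\to0\qquad a.s.
\end{equation}

Put $\bar Q=r^{-1}\sum_kQ_k$, where the sum runs over the new draws. By \eqref{unb} and (H.4), for each fixed integrable $f$ and each $\varepsilon>0$,
\begin{equation}\label{ui}
\bar Q[wf]\to Ef,\qquad\bar Q[w1\{w>\varepsilon r\}]\to0 .
\end{equation}
Fix $\lambda>0$, $0<\gamma<1$ and a small $\eta>0$, and define
\[
A_j=\{\mu_{n_j}\text{ is $\eta$-regular and }R_\cW(\mu_{n_j})\ge2\lambda L/r\}.
\]

\begin{lemma}\label{key}
Assume (H.1) to (H.4), and fix an outcome satisfying \eqref{old}. Let $v\in\cW$ and let $\psi(z)$ be bounded. Suppose that $\bar Q\psi^2\to s^2$ along an infinite set of indices $j$, where $s\ge0$, and that
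\[
E[\psi\,v^\top g]>s\sqrt{\lambda/\gamma}.
\]
Then $P(A_j|\mathcal F_{j-1})\ge e^{-\gamma L}$ for infinitely many $j$ in this set.
\end{lemma}

\begin{proof}
We treat $\nu_j$ as fixed, and write $P$ for the law of the new draws. Put $f=v^\top g$.

\emph{Step 1: the coupling.} Let $h=h_j(z,w)$, chosen below, satisfy
\begin{equation}\label{cost}
\sup|h|\to0,\qquad\limsup\frac{r\bar Qh^2}{2L}<\gamma .
\end{equation}
Put $\phi_k=h-Q_kh$. Under $P^\pm$, let the new draws be independent with laws
\[
(1\pm\phi_k)Q_k=(1-|\phi_k|)Q_k+2\phi_k^\pm Q_k,
\]
where $\phi_k^\pm$ are the positive and negative parts of $\phi_k$. This formula couples $P^+$ and $P^-$ independently over $k$. With probability $1-Q_k|\phi_k|$ the two $k$th draws agree. Otherwise we call them \emph{altered}, and their sub-probability laws are $2\phi_k^\pm Q_k$. Let $\mu^\pm$ be the two resulting versions of $\mu_{n_j}$.

For every $K$ we have
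\[
\bar Q[wG1\{wG>\varepsilon r\}]\le\bar Q[wG1\{G>K\}]+K\bar Q[w1\{w>\varepsilon r/K\}].
\]
By \eqref{ui} the left side tends to zero. The densities $1\pm\phi_k$ tend to $1$ uniformly. Hence Lemma~\ref{lln} and \eqref{old} show that, for every $\eta'>0$, both $\mu^\pm$ are $\eta'$-regular with probability tending to one. Lemma~\ref{det}(b) now gives
\begin{equation}\label{diff}
\Delta_v(\mu^+)-\Delta_v(\mu^-)=(\mu^+-\mu^-)f+o_P(1)\,|\mu^+-\mu^-|G .
\end{equation}

\emph{Step 2: change of measure.} We claim that it is enough to find $h$ such that, along a subsequence and with probability tending to one,
\begin{equation}\label{sep}
|\Delta_v(\mu^+)-\Delta_v(\mu^-)|\ge2\sqrt{2\lambda L/r}.
\end{equation}
Indeed, one of $P^+(A_j)$ and $P^-(A_j)$ is then at least $1/3$. Let $V=\sum_kQ_k\phi_k^2\le r\bar Qh^2$. Under $P^\pm$, the variable $\log(dP^\pm/dP)=\sum_k\log(1\pm\phi_k)$ has mean $(\frac12+o(1))V$ and variance $O(V)$. By \eqref{cost} and Chebyshev's inequality, it is at most $\gamma'L$ with probability tending to one, for some $\gamma'<\gamma$. Thus
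\[
P(A_j)\ge(\tfrac13-o(1))e^{-\gamma'L}\ge e^{-\gamma L}.
\]

\emph{Step 3: moderate weights.} Suppose first that
\begin{equation}\label{light}
\bar Q\big[w|f|\,1\{w>\varepsilon\sqrt{rL}\}\big]\to0\qquad\text{for every }\varepsilon>0 .
\end{equation}
Choose $\kappa>0$ with $\kappa s<\sqrt\gamma$ and $\kappa E[\psi f]>\sqrt\lambda$. Take $h=\tau\psi$, where $\tau=\kappa\sqrt{2L/r}$. Then \eqref{cost} holds, using (H.3).

Since $Ef=0$, the mean of $(\mu^+-\mu^-)f$ is
\[
\frac{2\tau}{r}\sum_k\big(Q_k[w\psi f]-Q_k\psi\cdot Q_k[wf]\big)=2\tau\,(E[\psi f]+o(1)).
\]
The laws of the altered draws are at most $C\tau Q_k$. Hence $|\mu^+-\mu^-|G$ has mean $O(\tau)$. Also $r\tau=\kappa\sqrt{2rL}$. Splitting at $G=K$ as before and using \eqref{light}, we get $\bar Q[w|f|1\{w|f|>\varepsilon r\tau\}]\to0$.

So Lemma~\ref{lln} applies, for each sign, to the variables that equal $wf/(r\tau)$ for an altered draw and $0$ otherwise. By \eqref{diff},
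\[
\Delta_v(\mu^+)-\Delta_v(\mu^-)=2\tau\,(E[\psi f]+o_P(1)),
\]
which gives \eqref{sep}.

\emph{Step 4: large weights.} If \eqref{light} fails, then along a subsequence its left side exceeds $4c_1$, for some $\varepsilon,c_1>0$. We discard three parts of it.
\begin{itemize}
\item The part with $|f|<c_1$ is at most $c_1$, because $\bar Qw\le1$.
\item The part with $G>K$ is at most $c_1$ for a large fixed $K$, by \eqref{ui}.
\item By \eqref{ui}, there are $\varepsilon_j\to0$ such that the part with $G\le K$ and $w>\varepsilon_jr$ tends to zero.
\end{itemize}
At least half of the rest comes from one sign of $f$. By symmetry, suppose that it is the positive sign. Then
\[
H=\{\varepsilon\sqrt{rL}<w\le\varepsilon_jr,\ f\ge c_1,\ G\le K\}
\]
satisfies $\bar Q[wf1_H]\ge c_1/2$. Since $f$ is bounded on $H$ and $Q_kw=1$,
\[
\omega:=\sum_kQ_k(H)\ge c/\varepsilon_j\to\infty,\qquad Q_k(H)\le\frac1{\varepsilon\sqrt{rL}}\to0 .
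\]

Take $h=\omega^{-1/2}1_H$. Then $r\bar Qh^2=1$, so \eqref{cost} holds. The number of altered draws is a sum of independent indicators with mean $(2+o(1))\sqrt\omega$. It therefore exceeds $\sqrt\omega$ with probability tending to one.

The altered draws of $\mu^+$ all lie in $H$, so their total weight $W$ is then at least $\varepsilon\sqrt{\omega rL}$. Those of $\mu^-$ have laws at most $2\omega^{-1/2}Q_k(H)Q_k$, so the sum of $wG$ over them is $O_P(\sqrt\omega)=o_P(W)$. By \eqref{diff}, with probability tending to one,
\[
\Delta_v(\mu^+)-\Delta_v(\mu^-)\ge(c_1-o_P(1))\frac Wr\ge\frac{c_1\varepsilon}2\sqrt{\frac{\omega L}r}.
\]
As $\omega\to\infty$, this gives \eqref{sep}.
\end{proof}

\begin{lemma}\label{up}
Assume (H.1) to (H.3) and (H.5). If $|f|\le CG$, then
\[
\limsup_{n\to\infty}\frac{\big|\sum_{k\in S_n}(w_kf(z_k^*)-Q_k[wf])\big|}{\sqrt{2r_n\log T_n}}\le\sqrt{E[f^2/q]}\qquad a.s.
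\]
\end{lemma}

\begin{proof}
Call the summands $X_k$, and fix $\sigma^2>E[f^2/q]$. By (H.5), the weights are bounded, $Q_k[w^2f^2]\to E[f^2/q]$, and the $X_k$ have a uniformly bounded exponential moment. We may ignore finitely many draws. Then, for some $K$, the $l$th absolute moment of each $X_k$ is at most $\frac12l!\,\sigma^2K^{l-2}$ for all $l\ge2$. By Bernstein's maximal inequality, the partial sums of $N$ consecutive $X_k$ exceed $t$ in absolute value with probability at most
\[
2\exp\{-t^2/(2N\sigma^2+2Kt)\}.
\]

Fix $0<\varepsilon<1/2$, and group the times $n$ by the value $i=\lfloor T_n/\varepsilon\rfloor$. Let $m$ be the first time in a group and $n$ any other. Then
\[
r_n-r_m\le d_{m+1}+\dots+d_n\le\varepsilon r_n\le2\varepsilon r_m .
\]
So the sums over $S_n$ and $S_m$ differ by two partial sums of at most $2\varepsilon r_m$ terms, whose starting points depend only on $m$.

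Apply the inequality with $t=(1+\varepsilon)\sigma\sqrt{2r_m\log T_m}$ to the sum over $S_m$, and with $t=\sigma\sqrt{12\varepsilon r_m\log T_m}$ to the two short sums. By (H.3), the total probability is $O(T_m^{-1-\varepsilon})=O(i^{-1-\varepsilon})$. Apply the Borel--Cantelli lemma, and then let $\varepsilon\to0$ and $\sigma^2\downarrow E[f^2/q]$.
\end{proof}

\section{Proof of Theorem \ref{t1}}

Let $\lambda<\gamma\Lambda(\cW)$. Write a maximizer in the definition of $\Lambda(\cW)$ as a finite convex combination $M=\sum_l\theta_lv_lv_l^\top$, with $\theta_l>0$ and $v_l\in\cW$. Define
\[
\psi_l=\frac{v_l^\top g}{\sqrt{g^\top Mg}} .
\]
Then
\[
\sum_l\theta_l\psi_l^2\le1\ \text{ pointwise},\qquad\sum_l\theta_lE[\psi_l\,v_l^\top g]=\sqrt{\Lambda(\cW)} .
\]
In particular, each $\psi_l$ is bounded.

Suppose that $P(A_j|\mathcal F_{j-1})<e^{-\gamma L}$ along a subsequence, at an outcome satisfying \eqref{old}. Pass to a further subsequence on which $\bar Q\psi_l^2\to s_l^2$ for every $l$. Whatever the sampling probabilities are, $\sum_l\theta_ls_l^2\le1$, and so $\sum_l\theta_ls_l\le1$. Hence some $l$ satisfies $E[\psi_lv_l^\top g]>s_l\sqrt{\lambda/\gamma}$. This contradicts Lemma~\ref{key}.

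Thus almost surely $P(A_j|\mathcal F_{j-1})\ge j^{-\gamma+o(1)}$, which is not summable. By L\'evy's conditional Borel--Cantelli lemma, $A_j$ occurs infinitely often. Apply Lemma~\ref{det}(c), and let $\eta\to0$, $\gamma\to1$ and $\lambda\to\Lambda(\cW)$ along sequences. \qed

\section{Proof of Theorem \ref{t2}}

\emph{Lower bounds.} Let $v$ attain $\Lambda(\cW;q)$. Put $f=v^\top g$ and $\psi=(f/q)1\{|f|\le Kq\}$. By (H.5),
\[
\bar Q\psi^2\to s^2:=E[q\psi^2]=E[\psi f].
\]
Also $s^2\to\Lambda(\cW;q)$ as $K\to\infty$. So Lemma~\ref{key} applies along every subsequence when $\lambda<\gamma\Lambda(\cW;q)$ and $K$ is large. We conclude as in the previous proof.

\emph{Upper bounds.} Lemma~\ref{up}, \eqref{unb} and (H.3) show that, for each $\eta$, $\mu_n$ is almost surely $\eta$-regular for large $n$.

Suppose that the $i$th oldest draw in $S_n$ was made at time $m$. Then $S_m$ contained it and the $i-1$ draws before it, so $r_m\ge i$. By (H.6) and \eqref{unb},
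\[
\Big\|\sum_{k\in S_n}Q_k[wg]\Big\|\le C\sum_{i\le r_n}i^{-1/2}=O(\sqrt{r_n}).
\]
Apply Lemma~\ref{up} to the coordinates of $g$, and to $v^\top g$ for $v$ in a countable dense subset of $\cW$. This gives $\|\mu_ng\|^2=O(\log T_n/r_n)$ and, by compactness,
\[
\limsup_{n\to\infty}\frac{r_n\max_{v\in\cW}(\mu_nv^\top g)^2}{2\log T_n}\le\Lambda(\cW;q).
\]
The upper bounds follow from Lemma~\ref{det}(a) and (c).

\emph{The infimum.} This is a duality argument of the kind usual in optimal design. For $M\in\mathcal M(\cW)$, the Cauchy--Schwarz inequality gives
\[
\Big(E\sqrt{g^\top Mg}\Big)^2\le E[g^\top Mg/q]\le\Lambda(\cW;q).
\]
Conversely, fix $\delta>0$ and let $M$ maximize $E\sqrt{\delta+g^\top Mg}$ over $\mathcal M(\cW)$. Put $F=\sqrt{\delta+g^\top Mg}$ and $q=F/EF$, which is allowed in (H.5). The derivative of the objective at $M$ towards $vv^\top$ is not positive, so
\[
E[(v^\top g)^2/F]\le E[g^\top Mg/F]\le EF\qquad(v\in\cW).
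\]
Therefore $\Lambda(\cW;q)\le(EF)^2\le(\sqrt{\Lambda(\cW)}+\sqrt\delta)^2$. Let $\delta\to0$. \qed

\section{Proof of Theorem \ref{t3}}

If $D_n>c_n$, some larger model is strictly preferred to $\alpha_0$. Hence (i) follows from the lower bounds in Theorems \ref{t1} and \ref{t2}.

In (ii), Theorem~\ref{t2} gives $D_n<c_n$ for large $n$, which excludes every other correct model. As shown above, $\mu_n$ is eventually $\eta$-regular. By Lemma~\ref{det}(d), a wrong model loses at least $cr_n$ in log-likelihood, and it saves at most $pc_n=o(r_n)$ in penalty. \qed

\section{Proof of Theorem \ref{t4}}

Let $\xi=J^{-1}g$ and $B=E[\xi\xi^\top/\|\xi\|]$, with eigenvalues $b_1\ge\dots\ge b_p>0$. Then $E\|\xi\|=\tr B$ and $\Lambda(\cU;q_A)=b_1\sum_ib_i$. Also,
\[
\sqrt{\Lambda(\cU)}=\max\{E\|N^{1/2}\xi\|:N\succeq0,\ \tr N=1\}.
\]
Take $N^{1/2}=B/\sqrt{\tr B^2}$ and use $\|N^{1/2}\xi\|\ge\xi^\top N^{1/2}\xi/\|\xi\|$. This gives $\Lambda(\cU)\ge\sum_ib_i^2$. The quadratic form $b_1\sum_ib_i$ has largest eigenvalue $(1+\sqrt p)/2$, which proves the inequality.

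For equality, let $t_1=1+\sqrt p$ and $t_2=\dots=t_p=1$. In a Gaussian linear model, let $x=e_i/t_i$ with probability $1/p$ for each $i$. Then $B$ is diagonal with $b_i=t_i\sqrt{2/\pi}$, and $E\|N^{1/2}\xi\|=\sum_ib_i\sqrt{N_{ii}}$. Thus $\Lambda(\cU)=\sum_ib_i^2$, and the ratio is
\[
\frac{(1+\sqrt p)(p+\sqrt p)}{2p+2\sqrt p}=\frac{1+\sqrt p}2 .
\]
\qed

\section{Proof of Theorem \ref{t5}}

The weights are $w_k=m_n/|y_k^*-\check\beta_n|$, where $m_n=n^{-1}\sum_{i\le n}|y_i-\check\beta_n|$. Put
\[
W_n=\sum_{k\in S_n}w_k,\qquad U_n=\sum_{k\in S_n}\operatorname{sign}(y_k^*-\check\beta_n).
\]
The gain in log-likelihood of the model $\{1\}$ over the empty model is
\[
\Gamma_n=\frac{(\check\beta_nW_n+m_nU_n)^2}{2W_n},
\]
and $\Gamma_n=D_n$ when $\beta_0=0$.

Almost surely $\max_{i\le n}|y_i|=O(\sqrt{\log n})$, and the full-data mean satisfies $|\bar y_n-\beta_0|\le n^{-1/2+o(1)}$. Given the data and the pilot, $U_n$ has mean $r_n(\bar y_n-\check\beta_n)/m_n$. Hoeffding's inequality and the Borel--Cantelli lemma therefore give, almost surely,
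\[
|\check\beta_n-\beta_0|\le n^{-a_0/2+o(1)},\qquad m_n\to\sqrt{2/\pi},\qquad|U_n|\le n^{a-a_0/2+o(1)} .
\]
Every weight is at least $c/\sqrt{\log n}$, so $W_n\ge n^{a-o(1)}$. Hence
\begin{equation}\label{gam}
\sqrt{2\Gamma_n}=|\check\beta_n|\sqrt{W_n}+O\big(n^{(a-a_0)/2+o(1)}\big).
\end{equation}

Now let $\beta_0=0$ and fix $t\in(a,1)$. By Chernoff's bound on a grid, almost surely for large $n$, every interval of length $n^{-t}$ in $[-1,1]$ contains between $cn^{1-t}$ and $Cn^{1-t}$ of $y_1,\dots,y_n$. So, whenever $|\check\beta_n|\le1/2$, one draw lies within $2n^{-t}$ of $\check\beta_n$ with probability of exact order $n^{-2t}$. The event $B_n$ that some draw in $S_n$ does so has conditional probability of exact order $n^{a-2t}$.

Suppose that $t>(1+a)/2$. Then $B_n$ occurs finitely often, so eventually all drawn weights are at most $n^t$. The weights truncated at $n^t$ have mean at most $1$. Their sum $W_n'$ thus satisfies $E\exp(W_n'/n^t)\le\exp(2r_n/n^t)=O(1)$. Hence $W_n\le2n^t\log n$ eventually, and \eqref{gam} gives $D_n\le n^{t-a_0+o(1)}$.

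Suppose that $a<t<(1+a)/2$. Given the data, the central limit theorem shows that $n^{-a_0/2}\le|\check\beta_n|\le1/2$ with probability bounded below. The intersections of these events with $B_n$ are independent over $n$ given the data, and their probabilities are not summable. So they occur infinitely often. On them $W_n\ge cn^t$, and \eqref{gam} gives $D_n\ge c'n^{t-a_0}$. This proves the formula for the upper limit.

If $\beta_0\ne0$, then \eqref{gam} gives $\Gamma_n\ge n^{a-o(1)}$. When $a+2a_0>1$, any $c_n=n^t$ with $(1+a)/2-a_0<t<a$ is therefore strongly consistent for every $\beta_0$.

Finally, by the Cauchy--Schwarz inequality and \eqref{unb}, $\Gamma_n\le\frac12\sum_{k\in S_n}w_k(y_k^*)^2=O_P(r_n)$. So consistency at $\beta_0=1$ forces $c_n=O(n^a)$. When $a+2a_0<1$ we have $(1+a)/2-a_0>a$, and such a penalty fails at $\beta_0=0$. \qed

\end{document}
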